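# Sharp Spark Thresholds for the Localization of Sparse Errors in Nonlinear Dynamic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

When a network model disagrees with measurements, one wants to know which nodes are responsible. Kahl, Weber and Kschischo stated that an error on $k$ nodes of a nonlinear system is uniquely determined if $k<\operatorname{spark}\Gamma/2$, where $\Gamma$ is the gammoid of the network.

Here we determine the exact thresholds, for every graph and almost every smooth model on it. If all nodes are candidates, any error fixed independently of the model is determined for $k\le\operatorname{spark}\Gamma-2$, which nearly doubles the range. All $k$-sparse errors are determined simultaneously if and only if $2k\le\operatorname{spark}\Gamma-2$. In particular, the earlier criterion fails on an open set of models when $2k=\operatorname{spark}\Gamma-1$. The errors need only be integrable, their supports may move, and the initial state may be unknown. We also localize errors within arbitrary candidate sets and prove Hölder error bounds for analytic models.

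## 1 Introduction

This paper asks how many simultaneous errors can be identified from a few measured nodes of a nonlinear network. Faults, external influences and wrong model terms are all treated as unknown inputs. Kahl, Weber and Kschischo [1] associated a gammoid $\Gamma$ with the network. Their Theorem 2 states that an input which explains the data and satisfies

$$\|w\|_0<\tfrac12\operatorname{spark}\Gamma \tag{1}$$

is the unique sparsest explanation. The proof infers invertibility from the existence of disjoint paths, a step that their supplement describes as open. They also leave open the converse of (1) and error bounds for nonlinear systems.

The closest results are linear. In generic linear discrete-time networks, connectivity $2k+1$ is the threshold for identifying $k$ malicious nodes [2, 3], and $k+1$ is the threshold for $k$ non-colluding faulty nodes [3]. Moving supports in linear systems are studied in [4]. For jointly sparse vectors of rank $r$ measured by a matrix $A$, the exact condition is $k<(\operatorname{spark}A-1+r)/2$ [5, 6].

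For nonlinear systems, Joly [7] proved generic observability results for networks without unknown inputs. Busvelle and Gauthier [8] showed that one unknown function in a system without network structure is generically identifiable from three outputs, but not from two. The attack identification guarantees of [9] depend on the size of the attack. We know of no earlier sharp graph condition for global uniqueness of sparse inputs to nonlinear networks.

The contributions are as follows.

1. For almost every model we replace (1) by $k<(\operatorname{spark}\Gamma-1+r)/2$. Here $r$ components of the error are fixed independently of the model, and the others are arbitrary.
2. We show that this condition is sharp for every graph and every $r$, even if the initial state is known.
3. For every ground set of candidate nodes, we localize fixed errors up to $k=\operatorname{spark}\Gamma-2$. We also give a polynomial-time graph test that certifies a proposed reconstruction.
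4. For analytic models we bound the reconstruction error under noise and approximate sparsity, without a restricted isometry assumption.

All proofs are given in the Supplemental Text.

## 2 Background

### 2.1 Networks with unknown inputs

Let $g$ be a digraph on $\mathcal N=\{1,\dots,N\}$ with a nonempty sensor set $Z\subsetneq\mathcal N$. We consider

$$\dot x(t)=f(x(t))+w(t),\qquad y(t)=x_Z(t),\qquad t\in[0,T].\tag{2}$$

Let $I_j$ consist of $j$ and its in-neighbours. A **model** is a $C^\infty$ vector field $f$ on $\mathbb R^N$ such that $f_j$ depends only on $x_{I_j}$. Thus each node may influence itself. The space $\mathcal F$ of models carries the topology of locally uniform convergence of all derivatives.

A **solution** is a pair $(x,w)$ satisfying (2) almost everywhere, with $x$ absolutely continuous and $w\in\mathcal W=L^1([0,T];\mathbb R^N)$. The initial state is not prescribed.

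The support of $w$ is the set of indices of its nonzero components, and $\|w\|_0$ is its size. We call $w$ **$k$-sparse** if $\|w\|_0\le k$, which is the invariable sparsity of [1]. The inputs supported in $R$ form the space $\mathcal W_R$. We write $\|w(t)\|_0$ for the number of nonzero entries at time $t$.

### 2.2 Independence and spark

A set $S\subseteq\mathcal N$ is **independent** if there are $|S|$ node-disjoint directed paths from $S$ to $Z$, where length zero is allowed. The independent sets form a matroid [10], and $\operatorname{rank}S$ is the size of a largest independent subset of $S$. The restriction to a ground set $\mathcal L\subseteq\mathcal N$ is the gammoid $\Gamma=(\mathcal L,g,Z)$. Its **spark** is the smallest size of a dependent subset of $\mathcal L$, or $\infty$ if there is none. Except in Section 3.3, we take $\mathcal L=\mathcal N$.

### 2.3 Almost every model

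Interaction terms can cancel, so a graph criterion has to allow exceptional models. Let $\Theta\subset\mathcal F$ be the finite-dimensional space of fields

$$\theta_j(x)=Q_j(x_{I_j})\,e^{-|x_{I_j}|^2},\qquad Q_j\text{ a polynomial of degree at most }4N+1 .$$

**Definition 1.** *A property holds for **almost every model** if it holds on a $G_\delta$ set $\mathcal G\subseteq\mathcal F$ such that, for every $f\in\mathcal F$, we have $f+\theta\in\mathcal G$ for Lebesgue-almost every $\theta\in\Theta$.*

Such a set is residual, and it is prevalent in the sense of [11]. The perturbations preserve analyticity and the Lipschitz property assumed in [1]. The proofs also work without the Gaussian factor, which gives the same results for polynomial models of any fixed degree at least $4N+1$.

## 3 Results

### 3.1 Unique reconstruction in nonlinear systems

In the main theorem, $v$ is the part of the error that is fixed independently of the model. The observer does not know $v$, and $v$ need not be random or rich. Identical step faults on several nodes are allowed, for example. The remainder $w-v$ may depend on everything.

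**Theorem 1.** *For every $v\in\mathcal W$, almost every model has the following property. If two solutions $(x,w)$ and $(x',w')$ have the same output and*

$$\|w(t)-v(t)\|_0+\|w'(t)\|_0\le\operatorname{spark}\Gamma-2\quad\text{for almost all }t,\tag{3}$$

*then $x=x'$ and $w=w'$.*

If a $k$-sparse $w$ agrees with $v$ on $\operatorname{supp}v$ and $\|v\|_0=r$, then $\|w-v\|_0\le k-r$. This gives the counterpart of (1).

**Corollary 1.** *Let $\|v\|_0=r\le k$ and*

$$k<\frac{\operatorname{spark}\Gamma-1+r}{2}.\tag{4}$$

*For almost every model, each $k$-sparse input that agrees with $v$ on $\operatorname{supp}v$ is the only $k$-sparse input consistent with its output.*

Three cases are of particular interest.

| Components fixed independently of the model | Condition (4) |
|---|---|
| none | $2k\le\operatorname{spark}\Gamma-2$ |
| one | $2k<\operatorname{spark}\Gamma$, which is (1) |
| all $k$ | $k\le\operatorname{spark}\Gamma-2$ |

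Condition (4) has the form of the matrix condition in [5, 6]. However, $r$ is not a rank here, and the case $r=0$ has no counterpart there.

### 3.2 Sharpness on every graph

**Theorem 2.** *Let $1\le k\le N$ and $0\le r\le k$, and suppose that (4) fails. Then there are an input $v$ with $\|v\|_0=r$, a state $x_0$, and a nonempty open set $\mathcal O\subseteq\mathcal F$ with the following property. For every Lipschitz $f\in\mathcal O$, two different bounded $k$-sparse inputs $w,w'$ produce the same output from $x_0$, and $w$ agrees with $v$ on $\operatorname{supp}v$.*

*If $2k\ge\operatorname{spark}\Gamma$, one can take $\mathcal O=\mathcal F$ and any $x_0$.*

Lipschitz models are dense in $\mathcal F$ and are preserved by adding elements of $\Theta$. Hence the conclusion of Corollary 1 fails whenever (4) does.

The last statement of Theorem 2 is the converse asked for in [1], for the full ground set. The case $2k=\operatorname{spark}\Gamma-1$ shows that (1) does not guarantee uniqueness for all errors, even for generic models.

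### 3.3 Localization in arbitrary ground sets

**Theorem 3.** *For every $v\in\mathcal W$, almost every model has the following property. Let $(x,v)$ and $(x',w')$ be solutions with the same output, and put $S=\operatorname{supp}v$ and $S'=\operatorname{supp}w'$.*

1. *We have $\operatorname{rank}(S\cup S')=\operatorname{rank}S'$.*
2. *If $\Gamma=(\mathcal L,g,Z)$ with $\mathcal L\supseteq S\cup S'$, and $|S'|\le\operatorname{spark}\Gamma-2$, then $S\subseteq S'$.*
3. *If $S'\cup\{i\}$ is independent for every $i\in\mathcal N$, then $x'=x$ and $w'=v$.*

By part 2, if $S\subseteq\mathcal L$ and $|S|\le\operatorname{spark}\Gamma-2$, then every sparsest explanation within $\mathcal L$ has support exactly $S$. Part 3 certifies an exact fit with $N$ maximum-flow computations. It does not involve the spark and can apply to much larger supports.

For restricted ground sets, part 2 cannot be extended to all errors at once or to the time course of the error. Section S4 shows that both extensions fail even when the spark is infinite.

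### 3.4 Error bounds under noise

The distance of $w$ from the $k$-sparse inputs is

$$\sigma_k(w)=\min_{|S|\le k}\sum_{i\notin S}\|w_i\|_{L^1}.$$

**Theorem 4.** *Let $v$ be real analytic near $[0,T]$, and let $k+k'\le\operatorname{spark}\Gamma-2$. Almost every model $f$ has the following property if it is real analytic. For all $1<p<\infty$ and $M>0$ there are $C,\alpha>0$ such that*

$$\sup_t|x(t)-x'(t)|+\sup_t\Big|\int_0^t(w-w')\Big|\le C\big(\|y-y'\|_{L^1}+\sigma_k(w-v)+\sigma_{k'}(w')\big)^\alpha\tag{5}$$

*for any two solutions whose states are bounded by $M$ and whose inputs have $L^p$ norm at most $M$.*

Thus every bounded sparse fit to noisy data is close to the truth, throughout the range (4).

The input error has to be measured in a weak norm, because the effect of $w=\sin(mt)e_i$ on the output vanishes as $m\to\infty$. The same inputs violate the lower restricted isometry inequality assumed in the linear bound [1, Theorem 6]. If $w-w'$ is also bounded in $H^1$, integration by parts turns (5) into an $L^2$ bound with exponent $\alpha/2$.

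Finally, the model can be chosen before the error.

**Proposition 1.** *For almost every model, every $R\subseteq\mathcal N$ and every $v\in\mathcal W_R$, the properties in Theorems 1 and 3 hold with $v+q$ in place of $v$, for Lebesgue-almost every polynomial $q\in\mathcal W_R$ of degree at most $2N$. The same is true of Theorem 4 if $v$ is analytic.*

## 4 Examples

### 4.1 An ambiguous single error at spark three

Let $Z=\{2,3\}$, $T=2$, $x(0)=(-1,0,0)$, and

$$\dot x_1=1+w_1,\qquad \dot x_2=\tfrac12x_1^2+w_2,\qquad \dot x_3=x_1+w_3 .$$

Every pair of nodes is independent, so the spark is 3 and (1) admits $k=1$. Consider two errors that vanish for $t\le1$ and are given for $t>1$ by

$$w=(-2,0,0),\qquad w'=(0,0,-2(t-1)).$$

They give $x_1=-|t-1|$ and $x_1'=t-1$. In both cases $\dot x_2=(t-1)^2/2$ and $\dot x_3=-|t-1|$. The outputs agree, although the errors are at different nodes. Lemma 6 shows that this ambiguity survives all small perturbations of the model.

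### 4.2 A long network with ten sensors

Let $N>10$, let $i\to j$ whenever $1\le j-i\le10$, and measure the last ten nodes. The largest element of any set of unmeasured nodes has ten out-neighbours outside that set. Lemma 1 therefore gives $\operatorname{spark}\Gamma=11$.

Condition (1) admits five errors. The exact limits are four arbitrary errors, or nine errors fixed independently of the model, for every $N$.

## 5 Discussion

The spark determines how many errors almost every nonlinear network can identify. The two extreme cases of (4) correspond to the connectivity thresholds $2k+1$ and $k+1$ known for linear networks [2, 3]. In the nonlinear setting they hold globally, for integrable inputs with moving supports. Knowledge of the initial state does not improve them.

The results do not decide whether one particular model is exceptional. A family that forbids self-dependence or forces identical nodes could be exceptional as a whole. The exponent in (5) is not explicit, and we give no efficient method for finding the sparsest fit.

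---

# Supplemental Text

## S1 Spark and Node Boundaries

For $U\subseteq\mathcal N$ put

$$\bar U=\{j:I_j\cap U\ne\emptyset\},\qquad\partial U=\bar U\setminus U .$$

The following is a form of Menger's theorem. Separator descriptions of this kind appear in [12].

**Lemma 1.** *For $\mathcal L=\mathcal N$,*

$$\operatorname{spark}\Gamma=1+\min\{|\partial U|:\emptyset\ne U\subseteq\mathcal N\setminus Z\}.$$

*Proof.* If $u\in U\subseteq\mathcal N\setminus Z$, then every path from $\{u\}\cup\partial U$ to $Z$ meets $\partial U$. This set is therefore dependent.

Conversely, let $S$ be dependent. By Menger's theorem, some set $X$ with $|X|<|S|$ meets all paths from $S$ to $Z$. Let $U$ be the set of nodes reachable from $S\setminus X$ without meeting $X$. Then $U\neq\emptyset$, $U\cap Z=\emptyset$ and $\partial U\subseteq X$. ∎

## S2 Overdetermined Twin Systems

Two solutions with the same output satisfy a joint system of equations. We show that, for almost every model, no part of this system can have more equations than variables.

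Counting conditions on Taylor coefficients is standard in observation theory [8], and overdetermined network equations are used in [7, 13]. The gain from fixing $v$ first is analogous to the gain in the probabilistic Takens theorem [14]. The additional difficulties here are rough inputs and nodes at rest.

### S2.1 Formal derivatives of measurable functions

Let $L^0$ be the algebra of real measurable functions on $[0,T]$, modulo equality almost everywhere.

**Lemma 2** (Ber, Chilin and Sukochev [15]; see also [16, Section 4]). *There is a linear map $D:L^0\to L^0$ with $D(h_1h_2)=h_1Dh_2+h_2Dh_1$ such that $Dh=\dot h$ for every almost everywhere differentiable $h$.*

The references use complex scalars, and taking real parts gives this version. We fix one such $D$ and use two of its properties.

*Locality.* For all $l$, we have $D^lh=0$ almost everywhere on $\{h=0\}$. Indeed, let $\chi$ be the indicator of this set. From $\chi^2=\chi$ we get $(1-2\chi)D\chi=0$, so $D\chi=0$. Hence $\chi Dh=D(\chi h)=0$, and we iterate.

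*Chain rule.* If $x$ is absolutely continuous and $\varphi$ is smooth, then $D(\varphi(x))=\sum_i\partial_i\varphi(x)Dx_i$. This also applies to all partial derivatives of $\varphi$. By the product rule and induction, $D^l(\varphi(x))$ is given by the usual formula for the $l$-th derivative of a composition, with $D^mx$ in place of $x^{(m)}$.

Put $n=2N+1$ and $Jv=(v,Dv,\dots,D^{n-1}v)$.

### S2.2 Twin systems

Fix $U\subseteq\mathcal N$. The **twin system** of $U$ has the $N+|U|$ variables $x_i$ for $i\in\mathcal N$ and $x'_u$ for $u\in U$. For $i\notin U$, the symbol $x'_i$ means $x_i$. Its equations are

$$[j]:\ \dot x_j=f_j(x)+v_j\quad(j\in\mathcal N),\qquad\quad [j']:\ \dot x'_j=f_j(x')\quad(j\in\bar U).$$

The variables of $[j]$ are the entries of $x_{I_j}$, and those of $[j']$ are the entries of $x'_{I_j}$. For a set $E$ of equations, let $V(E)$ be the set of their variables. We call $E$ **overdetermined** if $|E|>|V(E)|$.

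**Definition 2.** *Let $\nu=(\nu_0,\dots,\nu_{n-1})\in(\mathbb R^N)^n$. A **formal solution** of $(U,E)$ for $(f,\nu)$ assigns to each variable a polynomial in $\tau$ of degree at most $n$, such that:*

1. *$x_u(0)\ne x'_u(0)$ for all $u\in U$;*
2. *each polynomial is constant or has nonzero derivative at $0$;*
3. *the equations in $E$, with $v$ replaced by $\sum_l\nu_l\tau^l/l!$, hold up to $O(\tau^n)$.*

*Let $\mathcal B$ be the set of $(f,\nu)$ for which some overdetermined $(U,E)$ has a formal solution. A pair $(f,v)\in\mathcal F\times\mathcal W$ is **regular** if $(f,Jv(t))\notin\mathcal B$ for almost all $t$.*

**Lemma 3.** *Let $(f,v)$ be regular, and let $(x,w)$ and $(x',w')$ be solutions. Put $U(t)=\{i:x_i(t)\ne x_i'(t)\}$ and*

$$E(t)=\{[j]:w_j(t)=v_j(t)\}\cup\{[j']:j\in\overline{U(t)},\ w'_j(t)=0\}.$$

*For almost all $t$, no subset of $E(t)$ is overdetermined in the twin system of $U(t)$.*

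*Proof.* Consider the polynomials $\sum_{l\le n}D^lx(t)\tau^l/l!$ and $\sum_{l\le n}D^lx'(t)\tau^l/l!$. The following statements hold for almost all $t$.

By locality for $x_i-x_i'$, their $i$-th entries agree when $i\notin U(t)$. Condition 1 holds by the definition of $U(t)$. Condition 2 follows from locality for $Dx_i$ and $Dx'_i$.

If $[j]\in E(t)$, locality for $w_j-v_j=Dx_j-f_j(x)-v_j$ shows that all $D$-derivatives of this function vanish at $t$. By the chain rule, this gives condition 3 for $[j]$ with $\nu=Jv(t)$. The same argument applies to $[j']$.

Every subset of $E(t)$ thus has a formal solution, and regularity gives the claim. ∎

### S2.3 Regular pairs are typical

**Lemma 4.** *For every $f$ and $\nu$, the set $\{\theta\in\Theta:(f+\theta,\nu)\in\mathcal B\}$ has measure zero.*

*Proof.* We use the following observation. Let $\Omega\subseteq\mathbb R^d$ be open, and let $\Psi:\Omega\times\Theta\to\mathbb R^m$ be smooth with $m>d$. Suppose that $\Psi(z,\cdot)$ is affine and onto for each $z$. Then $\Psi^{-1}(0)$ is a manifold of dimension less than $\dim\Theta$, so its projection to $\Theta$ is a null set.

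Fix $U$, an overdetermined $E$, and the set $V_1\subseteq V(E)$ of variables that are nonconstant in the formal solution. There are finitely many such choices. Put $V_0=V(E)\setminus V_1$. Let $E_1$ be the set of equations in $E$ that have a variable in $V_1$, and put $E_0=E\setminus E_1$. Then $|E_0|>|V_0|$ or $|E_1|>|V_1|$.

If both $[j]$ and $[j']$ occur, then $I_j$ meets $U$, so condition 1 gives

$$x_{I_j}(0)\ne x'_{I_j}(0).\tag{6}$$

*Case $|E_0|>|V_0|$.* Let $\Omega$ be the open set of values of the variables in $V_0$ that satisfy (6) whenever $[j],[j']\in E_0$. The equations in $E_0$ involve only these variables. Their left sides vanish, because $j\in I_j$.

Let $\Psi$ list their right sides at $\tau=0$ for the model $f+\theta$. Each $\theta_j$ is evaluated at most twice, at distinct points. So $\Psi(z,\cdot)$ is onto, and the observation applies.

*Case $|E_1|>|V_1|$.* Assign constants to $V_0$, and assign polynomials of degree at most $n$ with nonzero derivative at $0$ to $V_1$. Let $\Omega$ be the open set of such assignments that satisfy (6) whenever $[j],[j']\in E_1$. Then

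$$\dim\Omega=|V(E)|+n|V_1|\le 2N+n|V_1|<n|E_1| .$$

Let $\Psi$ list the first $n$ Taylor coefficients of the residuals of the equations in $E_1$, for the model $f+\theta$. It remains to show that $\Psi(z,\cdot)$ is onto.

The component $\theta_j$ enters only through $\theta_j\circ\gamma$, where $\gamma$ ranges over at most two curves, $x_{I_j}(\tau)$ and $x'_{I_j}(\tau)$. These curves have nonzero velocities at $0$ and distinct base points. Choose a linear form $\ell$ that is nonzero on the velocities and separates the base points.

By Hermite interpolation, a univariate polynomial $Q$ of degree at most $2n-1=4N+1$ can have any prescribed first $n$ Taylor coefficients at the points $\ell(\gamma(0))$. Each $\ell\circ\gamma$ is a local diffeomorphism, and the Gaussian factor does not vanish. Taking $Q_j=Q\circ\ell$, we can therefore prescribe the first $n$ coefficients of each $\theta_j\circ\gamma$. Different $j$ are treated independently, so $\Psi(z,\cdot)$ is onto. ∎

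**Lemma 5.** *(a) For every $v$, the pair $(f,v)$ is regular for almost every model $f$.*

*(b) For almost every model $f$, every $R$ and every $v\in\mathcal W_R$, the pair $(f,v+q)$ is regular for almost every polynomial $q\in\mathcal W_R$ of degree less than $n$.*

*Proof.* Conditions 1 and 2 of Definition 2 describe a $\sigma$-compact set of polynomials. Condition 3 is closed, jointly in $f$, $\nu$ and the polynomials. Hence $\mathcal B$ is a countable union of closed sets $\mathcal B_m$.

Let $\mu$ be a Borel probability measure on $(\mathbb R^N)^n$. By Fatou's lemma, $f\mapsto\mu\{\nu:(f,\nu)\in\mathcal B_m\}$ is upper semicontinuous. Therefore

$$\mathcal G_\mu=\{f:\ \mu\{\nu:(f,\nu)\in\mathcal B\}=0\}$$

is a $G_\delta$ set. By Lemma 4 and Fubini's theorem, it satisfies Definition 1.

For (a), let $\mu$ be the distribution of $Jv(t)$ for uniform $t\in[0,T]$.

For (b), intersect the finitely many sets $\mathcal G_\mu$ for the standard Gaussian measures on the subspaces $(\mathbb R^R)^n$. We have $J(v+q)=Jv+Jq$. For each $t$, the map $q\mapsto Jq(t)$ is a linear isomorphism onto $(\mathbb R^R)^n$. Fubini's theorem in $(t,q)$ finishes the proof. ∎

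It now suffices to prove the properties in Theorems 1, 3 and 4 for regular pairs. This also proves Proposition 1.

## S3 Uniqueness and Localization

*Proof of Theorem 1.* Suppose that $U=U(t)\neq\emptyset$ at a time where (3) holds. The outputs agree, so $U\cap Z=\emptyset$. By Lemma 1,

$$|E(t)|\ge N-\|w(t)-v(t)\|_0+|U|+|\partial U|-\|w'(t)\|_0\ge N+|U|+1 .$$

So $E(t)$ is overdetermined. By Lemma 3, this happens only for a null set of times. Hence $x=x'$ by continuity, and (2) gives $w=w'$. ∎

*Proof of Theorem 3.* Write $\operatorname{cl}S'=\{i:\operatorname{rank}(S'\cup\{i\})=\operatorname{rank}S'\}$ for the matroid closure. We first show that

$$\overline{U(t)}\subseteq\operatorname{cl}S'\quad\text{for almost all }t.\tag{7}$$

Fix a time at which Lemma 3 applies and $w'(t)$ vanishes outside $S'$. Put $U=U(t)$. The set $E(t)$ contains all equations $[j]$, and it contains $[j']$ for $j\in\bar U\setminus S'$.

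Let $A\subseteq\bar U\setminus S'$. The $N$ unprimed equations together with the equations $[j']$, $j\in A$, are not overdetermined. This means that

$$|A|\le\Big|U\cap\bigcup_{j\in A}I_j\Big| .$$

Hall's theorem gives an injection $m:\bar U\setminus S'\to U$ with $m(j)\in I_j$.

Start at $j\in\partial U$ and apply $m$ until the sequence reaches $S'$. Since $m$ is injective and its image misses $\partial U$, these sequences never repeat a node and are pairwise disjoint. Reversed, they are disjoint paths in $\bar U$ from $S'\cap\bar U$ onto all of $\partial U$.

Now take $\operatorname{rank}\bar U$ disjoint paths from $\bar U$ to $Z$. Shorten each so that it starts at its last node in $\bar U$. This node lies in $\partial U$, because a node of $U$ is not a sensor and has all its out-neighbours in $\bar U$. Joining the two families of paths gives $\operatorname{rank}(S'\cap\bar U)=\operatorname{rank}\bar U$. Thus $\bar U\subseteq\operatorname{cl}(S'\cap\bar U)\subseteq\operatorname{cl}S'$, which is (7).

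For part 1, let $i\in S\setminus S'$. On a set of times of positive measure, $v_i(t)\ne0=w'_i(t)$. On the other hand, at almost every time with $i\notin\overline{U(t)}$ we have $\dot x_i=\dot x_i'$ and $f_i(x)=f_i(x')$, and hence $v_i(t)=w_i'(t)$. So $i\in\overline{U(t)}$ on a set of positive measure, and (7) gives $i\in\operatorname{cl}S'$.

In part 2, every set $S'\cup\{i\}$ with $i\in\mathcal L$ is independent. Hence $S\subseteq\mathcal L\cap\operatorname{cl}S'=S'$.

In part 3, the set $\operatorname{cl}S'=S'$ is independent. If $U\ne\emptyset$ and $U\cap Z=\emptyset$, then $\bar U$ is dependent by the proof of Lemma 1. So (7) forces $U(t)=\emptyset$ almost everywhere. ∎

**Remark.** Fix $\Delta\in\mathcal F$, and replace $f_j$ by $f_j+\Delta_j$ in the unprimed equations of the twin system. This changes neither their variables nor their dependence on $\theta$. Theorems 1 and 3 therefore also hold with $v(t)+\Delta(x(t))$ in place of $v(t)$, which covers misspecified interaction terms on the edges of $g$.

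## S4 Construction of Ambiguous Errors

**Lemma 6.** *Let $U\subseteq\mathcal N\setminus Z$, and let $u\to j$ be an edge with $u\in U$ and $j\in\partial U$. Split $\partial U\setminus\{j\}$ into disjoint sets $A$ and $B$. There are a state $x_0$ and a nonempty open set of models, each of which has bounded inputs $w\ne w'$ with the same output from $x_0$ and with*

$$\operatorname{supp}w\subseteq A\cup\{u\},\qquad\operatorname{supp}w'\subseteq B .$$

*Proof.* Let $f^0_u=1$ and $f^0_j=x_u^2/2$, and let the other components of $f^0$ vanish. Put $x_0=-(T/2)e_u$. Consider models $f=f^0+h$ with $\|h\|_{C^2(K)}<\eta$, where $K$ is a large closed ball and $\eta\le1$ is small.

In the differential equations below, every coordinate other than $j$ has speed at most 2 while the curves are in $K$. This also bounds coordinate $j$. So $K$ can be chosen, depending only on $N$ and $T$, to contain all the curves. The constants below likewise depend only on $N$ and $T$.

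*Ansatz.* Along the unforced trajectory, $\partial_uf_j=t-T/2+O(\eta)$. This vanishes at some time $t_0\in(0,T)$, in a state $\xi$ with

$$\xi_u+\partial_uh_j(\xi)=0.\tag{8}$$

Both solutions follow this trajectory until $t_0$. Put $s=t-t_0$. For a continuous function $a:(0,T-t_0]\to[-3,-1]$, set

$$x=x'+s\,a(s)\,e_u+d,$$

where $d$ is supported in $U\setminus\{u\}$. Determine $x'$ and $d$ from $x'(0)=\xi$, $d(0)=0$ and

$$\dot x_i'=f_i(x)\ \ (i\in B),\qquad\dot x_i'=f_i(x')\ \ (i\notin B),\qquad\dot d_i=f_i(x)-f_i(x')\ \ (i\in U\setminus\{u\}).$$

The curves $x$ and $x'$ agree outside $U$. The curve $x'$ satisfies the unforced equations outside $B$, and $x$ satisfies them outside $A\cup\{u,j\}$. It remains to choose $a$ so that $f_j(x)=f_j(x')$, and to show that $x_u$ is Lipschitz.

*Fixed point.* We have $|x-\xi|+|x'-\xi|\le Cs$ and $|d|\le Cs^2$. If $a$ changes by $\delta$ in the supremum norm, Gronwall's inequality shows that $x'$ and $d$ change by at most $Cs^2\delta$. Then $x$ changes by at most $Cs\delta$.

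Put $\rho(z)=h_j(z)-\nabla h_j(\xi)\cdot z$. Using (8) and $x_u'=\xi_u+s+\int_0^sh_u(x')$, we obtain

$$f_j(x)-f_j(x')=s^2\big[a(1+a/2)+G(a)\big],$$

where

$$s^2G(a)=sa\int_0^sh_u(x')+\rho(x)-\rho(x')+\nabla h_j(\xi)\cdot d .$$

On $K$ we have $|\nabla\rho(z)|\le C\eta|z-\xi|$. The preceding estimates therefore give $\|G(a)\|_\infty\le C\eta$ and show that $G$ is $C\eta$-Lipschitz.

For small $\eta$, the map $a\mapsto-2-2G(a)/a$ is a contraction of the complete space of admissible functions $a$. Its fixed point satisfies $f_j(x)=f_j(x')$ and $a=-2+O(\eta)$.

*Regularity.* All coordinates of $x$ and $x'$ other than $x_u$ are $C^1$. By (8),

$$\partial_uf_j(x)=s(1+a)+O(\eta s)=-s(1+O(\eta)).$$

The implicit function theorem shows that $x_u$ is $C^1$ for $s>0$. Differentiating $f_j(x)=f_j(x')$ gives

$$\partial_uf_j(x)\dot x_u=\partial_uf_j(x')\dot x'_u+\sum_{i\ne u}\big(\partial_if_j(x')\dot x_i'-\partial_if_j(x)\dot x_i\big).$$

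The right side is $O(s)$, because $\partial_uf_j(x')$, $x-x'$ and $\dot d$ are all $O(s)$. Hence $\dot x_u$ is bounded.

The inputs $w=\dot x-f(x)$ and $w'=\dot x'-f(x')$ are thus bounded. They differ, since $x\ne x'$ and the initial states agree. ∎

*Proof of Theorem 2.* By Lemma 1, choose a nonempty $U\subseteq\mathcal N\setminus Z$ with $|\partial U|=\operatorname{spark}\Gamma-1\le2k-r$.

*Case $r\ge1$.* We cancel the error along $\partial U$, as in the linear argument of [3, Lemma IV.1]. Pick $u\in U$ and a set $R\ni u$ of size $r$ such that $R\setminus\{u\}$ either contains $\partial U$ or is contained in it. Choose $A\subseteq\partial U\setminus R$ of size $\min(k-r,|\partial U\setminus R|)$. Let $v$ be any bounded input with support $R$.

Put $x_i'=x_i$ for $i\notin U$. For any Lipschitz model and any common initial state, solve

$$\dot x_i=f_i(x')\ \ (i\in A),\qquad\dot x_i=f_i(x)+v_i\ \ (i\notin A),\qquad\dot x_i'=f_i(x')\ \ (i\in U).$$

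The two outputs agree. The input $w=\dot x-f(x)$ equals $v$ outside $A$, so it is $k$-sparse.

The input $w'=\dot x'-f(x')$ is supported in $(\partial U\setminus A)\cup(R\setminus U)$. If $A=\partial U\setminus R$, this set lies in $R$. Otherwise it equals $\partial U\setminus A$, which has size $|\partial U|-(k-r)\le k$. Finally, $w_u=v_u\ne0=w'_u$.

*Case $r=0$.* Take $v=0$. If $2k\ge\operatorname{spark}\Gamma$, use the inputs constructed for $r=1$. Otherwise $|\partial U|=2k$, and Lemma 6 applies with $|A|=k-1$ and $|B|=k$. ∎

For the claim at the end of Section 3.3, let $g$ be a disjoint union of edges, with tails $\mathcal L$ and heads $Z$. The spark is infinite. Lemma 6 with $U=\{u\}$ gives an open set of models in which a nonzero error $w$ at $u$ has the same output as the zero input. After replacing $f$ by $f-e_u$, the fixed error $v=e_u$ has the same output as $v+w$.

## S5 Hölder Stability

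We use two facts from [17]. First, a relatively compact semianalytic set has finitely many connected components. Second, let $G,H$ be real analytic near a compact semianalytic set $K$, and suppose that $G=0$ implies $H=0$ on $K$. Then $|H|^m\le C|G|$ on $K$ for some $m\in\mathbb N$ and $C>0$. This is the Łojasiewicz inequality.

We collect Hölder estimates in a radical ideal, a device in the spirit of Kohn's multipliers [18].

*Proof of Theorem 4.* Let $(f,v)$ be regular and analytic. Since there are finitely many supports, we may fix $S,S'$ with $|S|\le k$ and $|S'|\le k'$. It suffices to prove the bound in terms of

$$\varepsilon=\|y-y'\|_{L^1}+\sum_{i\notin S}\|w_i-v_i\|_{L^1}+\sum_{i\notin S'}\|w_i'\|_{L^1}.$$

This quantity is bounded over the pairs of solutions in the theorem.

*Step 1: the ideal of small functions.* Let $K=\{(t,x,x'):0\le t\le T,\ |x|,|x'|\le M\}$. Let $\mathcal A$ be the ring of germs along $K$ of real analytic functions. Let $\mathcal I$ consist of those $h\in\mathcal A$ for which there are $C,\alpha>0$ with

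$$\sup_t|h(t,x(t),x'(t))|\le C\varepsilon^\alpha$$

for all these pairs of solutions. Then $\mathcal I$ is a radical ideal.

Along the solutions, each $h\in\mathcal A$ is uniformly Hölder continuous with exponent $\beta=1-1/p$. Suppose that its integrals over all subintervals are $O(\varepsilon^\alpha)$. Averaging over an interval of length $\delta\le T$ gives $|h|\le C(\varepsilon^\alpha/\delta+\delta^\beta)$. Optimizing $\delta$ shows that $h\in\mathcal I$. In particular, $x_i-x_i'\in\mathcal I$ for $i\in Z$.

Define

$$X=\partial_t+\sum_i(f_i(x)+v_i(t))\,\partial_{x_i}+\sum_if_i(x')\,\partial_{x_i'},$$

and let $Y_1,\dots,Y_d$ be the derivations $\partial_{x_i}$ for $i\in S$ and $\partial_{x'_i}$ for $i\in S'$. Along a pair of solutions,

$$\frac{d}{dt}h=Xh+\sum_i(w_i-v_i)\,\partial_{x_i}h+\sum_iw'_i\,\partial_{x_i'}h .$$

Integrating over subintervals and using the previous paragraph, we find

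$$h,Y_1h,\dots,Y_dh\in\mathcal I\ \Longrightarrow\ Xh\in\mathcal I.\tag{9}$$

*Step 2: a solution in a differential field.* Suppose that some $x_i-x_i'$ is not in $\mathcal I$. Since $\mathcal I$ is radical, this element lies outside some prime ideal $\mathfrak p$ that is minimal over $\mathcal I$. The localization of a reduced ring at a minimal prime is a field. Hence

$$\text{for each }h\in\mathfrak p\text{ there is }c\notin\mathfrak p\text{ with }ch\in\mathcal I.\tag{10}$$

Implication (9) also holds for $\mathfrak p$. To see this, let $h$ and all $Y_lh$ lie in $\mathfrak p$, and choose one $c$ that works in (10) for all of them. Then $c^2h$ and all $Y_l(c^2h)$ lie in $\mathcal I$. So $X(c^2h)\in\mathcal I$, which gives $Xh\in\mathfrak p$.

Let $\mathbb K$ be the fraction field of $\mathcal A/\mathfrak p$. The vectors $(Xh,Y_1h,\dots,Y_dh)\in\mathbb K^{d+1}$ with $h\in\mathfrak p$ form an $\mathcal A$-module. By clearing denominators and using (9) for $\mathfrak p$, their $\mathbb K$-span does not contain $(1,0,\dots,0)$. Hence there are $\omega_l\in\mathbb K$ such that

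$$\mathsf D=X+\sum_l\omega_lY_l:\ \mathcal A\to\mathbb K$$

vanishes on $\mathfrak p$. It induces a derivation of $\mathbb K$. This derivation obeys the chain rule for elements of $\mathcal A$, and

$$\mathsf Dt=1,\qquad\mathsf Dx_j=f_j(x)+v_j\ \ (j\notin S),\qquad\mathsf Dx_j'=f_j(x')\ \ (j\notin S').$$

Put $U=\{i:x_i-x'_i\notin\mathfrak p\}$. This set is nonempty and misses $Z$. By Lemma 1, the set

$$E=\{[j]:j\notin S\}\cup\{[j']:j\in\bar U\setminus S'\}$$

is overdetermined.

*Step 3: return to real points.* Write the elements $\mathsf D^lx_i$ and $\mathsf D^lx_i'$, $1\le l\le n$, as fractions with a common denominator $b\in\mathcal A\setminus\mathfrak p$. At a point $(t,x,x')\in K$ with $b\ne0$, use the values of these fractions as the derivatives at $\tau=0$ of polynomial curves through $x$ and $x'$.

These curves are a formal solution of $(U,E)$ for $\nu=(v(t),\dots,v^{(n-1)}(t))$ if the following finitely many conditions hold.

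- *Equations.* The $i$-th entries of the two curves agree for $i\notin U$. Each coordinate annihilated by $\mathsf D$ gives a constant polynomial. The first $n$ Taylor coefficients of the residuals of $E$ vanish.
- *Inequations.* We have $x_u\neq x_u'$ for $u\in U$. Each coordinate not annihilated by $\mathsf D$ has nonzero derivative at $\tau=0$.

Each condition concerns an element of $\mathcal A[1/b]$. By Step 2 and the chain rule, each holds in $\mathbb K$. After clearing denominators, let $G$ be the sum of the squares of the equations, and let $H$ be $b$ times the product of the inequations. Then $G\in\mathfrak p$ and $H\notin\mathfrak p$.

By regularity, the projection of $\{G=0,\ H\ne0\}\cap K$ to the $t$-axis has measure zero. It has finitely many connected components, so it is a finite set $\{t_1,\dots,t_e\}$. Since $\mathsf D(t-t_l)=1$, no factor $t-t_l$ lies in $\mathfrak p$. Thus

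$$\tilde H=H\prod_l(t-t_l)\notin\mathfrak p,$$

and $G=0$ implies $\tilde H=0$ on $K$.

The Łojasiewicz inequality gives $|\tilde H|^m\le C|G|$ on $K$. By (10), choose $c\notin\mathfrak p$ with $cG\in\mathcal I$. Then $c\tilde H^m\in\mathcal I\subseteq\mathfrak p$, a contradiction.

Hence all $x_i-x_i'$ lie in $\mathcal I$, which bounds the first term of (5). The bound on the second term follows from

$$\int_0^t(w-w')=\big[x-x'\big]_0^t-\int_0^t\big(f(x)-f(x')\big).\qquad∎$$
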